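# A short error analysis of a Ritz method for parametric generalized EVPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisch and Hannukainen approximate the lowest eigenvalues of an affinely parametrized positive definite pencil from a single Ritz subspace, spanned by eigenvectors of an average matrix and samples of a correction operator. We give a short, self-contained proof of their error estimate. It consists of completing a square, an exact formula for the interpolation error of a resolvent, and a bound for sparse interpolation of monomials.

The original statement omits two assumptions that its proof uses: a lower spectral bound on the complement of the retained eigenvectors, and a bound for the interpolated correction operator at complex parameters. Its constant also needs a scale factor. We prove the theorem with these amendments and show that it is false without them. Our bound is uniform in the parameter, has explicit constants, and does not require the subspace to be accurate beforehand. We also show that the two assumptions are not needed if the lower spectral equivalence constant is at least $3/4$ and the collocation weights dominate the relative sizes of the coefficient matrices.

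***Keywords:*** *Ritz method, parametric eigenvalue problem, Schur complement, sparse collocation*

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be symmetric positive definite (s.p.d.), $\Lambda>0$ and $S=[-1,1]^d$. Let $A_0,\dots,A_d$ be symmetric matrices such that $A(\sigma)=A_0+\sum_{m=1}^d\sigma_mA_m$ is s.p.d. on $S$. We consider the generalized eigenvalue problem (EVP)

$$A(\sigma)x=\lambda Mx, \tag{1.1}$$

and its eigenvalues $\lambda_1(\sigma)\le\dots\le\lambda_{N(\sigma)}(\sigma)$ in $(0,\Lambda)$. Throughout, $\overline A$ is an s.p.d. *average matrix* satisfying, for some $\alpha,\beta>0$,

$$\alpha\overline A\preceq A(\sigma)\preceq\beta\overline A\qquad\text{for all }\sigma\in S. \tag{1.2}$$

Such problems come from discretizing elliptic operators with uncertain coefficients. Collocation and snapshot methods for them are usually analysed under the assumption that the wanted eigenvalues stay separated from the rest of the spectrum [AS, GHL, HN].

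Bisch and Hannukainen [BH] avoid this assumption. Their Ritz subspace $V$ contains the eigenvectors of $(\overline A,M)$ with eigenvalues up to $\rho\Lambda$, together with samples of a correction operator. The samples are taken at $q$ Chebyshev points in the spectral variable, and on a sparse grid in $\sigma$ with weights $\eta_m$ and tolerance $\varepsilon>0$. Let

$$\rho>2,\qquad 0<\eta_m\le(1+m)^{-\theta},\qquad 0<2(1+\log4)/\theta<\chi<1. \tag{1.3}$$

Their main result [BH, Theorem 5.1] also assumes that $V$ approximates the wanted eigenvectors with relative error $e(\sigma,V)<1/2$. It states that the Ritz values $\mu_k$ satisfy

$$\int_S\max_{k\le N(\sigma)}\frac{\mu_k(\sigma)-\lambda_k(\sigma)}{\lambda_k(\sigma)}\,d\sigma\le C\left(\frac{\rho^2}{4^{2q-1}(\rho-1)^{2q}}+2\frac\beta\alpha\,\varepsilon^{2(1-\chi)}\right)\frac{\rho^3\Lambda}{(\rho-1)^2} \tag{1.4}$$

with $C=C(\alpha,\beta)$. Read literally, this statement is false, as we show in Section 5. Three ingredients of its proof have to be made explicit.

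1. The Rayleigh quotient of (1.1) is taken to be at least $\rho\Lambda$ on the complement of the retained eigenvectors [BH, Lemma 4.5]. From (1.2) one only gets $\alpha\rho\Lambda$. We call this assumption (H1).
2. The collocation theorem [BH, Lemma 4.8] needs a bound on a complex region whose size is set by $\eta$. In [BH, Lemma 5.2], a bound on $S$ is used in its place. We call the required bound (H2).
3. The constant carries the factor $|S|/\lambda_*$, where $\lambda_*=\min_S\lambda_1$. The factors $1/\lambda_1$ and $|S|$ appear in [BH, Corollary 2.1] and in the proof of [BH, Theorem 5.1].

In this work, we prove (1.4) under (1.3), (H1) and (H2), with this factor and without the condition on $e(\sigma,V)$. This is Corollary 4.1, a consequence of the pointwise estimate in Theorem 4.1. We then prove (1.4) without (H1) and (H2), provided that (1.3) holds, $\alpha\ge3/4$ and $\|A_0^{-1/2}A_mA_0^{-1/2}\|_2\le\eta_m$.

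The proof in [BH] combines a Ritz estimate for projected eigenspaces, a lemma on distances between subspaces, a representation of the eigenvectors, an eigenbasis expansion with derivative bounds, and a quoted $L^2$ theory of sparse collocation. We replace these by three short lemmas. They give uniform estimates, so the spectral variable can simply be frozen at $\lambda_k(\sigma)$. Apart from basic facts on Lagrange interpolation, the only tools are the min-max principle and Cauchy's inequalities.

The method and the splitting of the error into two interpolation errors are from [BH]. Chebyshev interpolation of the resolvent, with the same rate, appears earlier in [HMO]. Completing the square is the classical Schur complement argument [Ha]; it underlies the Feshbach–Schur method [DSS] and the min-max analysis of substructuring in [EV]. The resolvent identity and the rational weights of Section 4.2 are standard in rational Krylov theory [Gu]. Estimating sparse interpolation through Taylor coefficients follows [CDS, CCS, ZS]. Our contribution is to combine these ideas into a direct proof, and to establish the assumptions under which the estimate holds.

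Section 2 fixes notation. Section 3 defines the subspace and proves the three lemmas. The error estimates are in Section 4 and the counterexamples in Section 5.

## 2 Background

For an s.p.d. matrix $G$, let $\|x\|_G^2=x^*Gx$. If $Y$ is a linear map between subspaces of $\mathbb R^n$, then $\|Y\|_G$ is the induced norm. By (1.2),

$$\|Y\|_{A(\sigma)}\le\sqrt{\beta/\alpha}\,\|Y\|_{\overline A}. \tag{2.1}$$

### 2.1 Ritz values

The Ritz values of (1.1) from a subspace $V$ are given by the min-max principle

$$\mu_k(\sigma)=\min_{\substack{U\subset V\\ \dim U=k}}\ \max_{0\ne v\in U}\frac{\|v\|_{A(\sigma)}^2}{\|v\|_M^2}. \tag{2.2}$$

The choice $V=\mathbb R^n$ gives $\lambda_k(\sigma)$. Hence $\mu_k(\sigma)\ge\lambda_k(\sigma)$. By (1.2), the eigenvalues $\overline\lambda_k$ of $(\overline A,M)$ satisfy $\alpha\overline\lambda_k\le\lambda_k(\sigma)$.

### 2.2 Splitting by the average matrix

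We work in an $M$-orthonormal eigenbasis of $(\overline A,M)$, so that $M=I$ and $\overline A$ is diagonal. Let $E$ be the span of the basis vectors with $\overline\lambda_k\le\rho\Lambda$, and $F$ the span of the others. The splitting $\mathbb R^n=E\oplus F$ is orthogonal for both $M$ and $\overline A$. Write

$$A(\sigma)=\begin{bmatrix}*&B(\sigma)^T\\ B(\sigma)&D(\sigma)\end{bmatrix},\qquad B(\sigma):E\to F,\quad D(\sigma):F\to F.$$

In what follows, $g$ is any number such that

$$g>1\qquad\text{and}\qquad D(\sigma)\succeq g\Lambda I\quad\text{for all }\sigma\in S. \tag{2.3}$$

Under the assumption $\alpha\rho>1$ made in [BH, Section 4], one can always take $g=\alpha\rho$. We write $D-t$ for $D-tI$.

## 3 Correction operator and the collocation method

In this section, we first bound the Ritz error by the error in approximating the correction operator. We then define the Ritz subspace and study the two interpolation operators behind it.

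### 3.1 Correction operator

For $\sigma\in S$ and $t\in(0,\Lambda)$, the *correction operator* is

$$Z(\sigma,t)=(D(\sigma)-t)^{-1}B(\sigma):E\to F.$$

It is the restriction to $E$ of the operator in [BH, Lemma 4.2].

**Lemma 3.1.** Let $\sigma\in S$ and $\lambda=\lambda_k(\sigma)<\Lambda$. Let $V\supset E$ be a subspace and $Y:E\to V\cap F$ a linear map. Then $\dim V\ge k$ and

$$0\le\frac{\mu_k(\sigma)-\lambda}{\lambda}\le\frac{\beta^2}{\alpha^2}\,\|Z(\sigma,\lambda)-Y\|_{A(\sigma)}^2 .$$

*Proof.* Omit the arguments $\sigma,\lambda$, and set $\delta=\|Z-Y\|_A$ and $h(x)=x^T(A-\lambda)x$. For $y\in E$, the $F$-component of $(A-\lambda)(y-Zy)$ is $By-(D-\lambda)Zy=0$. Therefore

$$h(y+w)=h(y-Zy)+h(w+Zy)\qquad\text{for }y\in E,\ w\in F. \tag{3.1}$$

The form $h$ is positive definite on $F$ and nonpositive on the span $X$ of the first $k$ eigenvectors of $A$. Thus $X\cap F=\{0\}$, and the $E$-components of the vectors in $X$ form a space $U$ of dimension $k$. By (3.1), $h(y-Zy)\le0$ for $y\in U$.

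The vectors $v=y-Yy$ with $y\in U$ form a $k$-dimensional subspace of $V$. Using (3.1), then (1.2) and $\|y\|_{\overline A}\le\|v\|_{\overline A}$, we get

$$\|v\|_A^2-\lambda\|v\|_M^2=h(v)\le h((Z-Y)y)\le\delta^2\|y\|_A^2\le\frac\beta\alpha\delta^2\|v\|_A^2 .$$

By (2.2), some such $v\ne0$ has $\|v\|_A^2\ge\mu_k\|v\|_M^2$. Hence $1-\lambda/\mu_k\le(\beta/\alpha)\delta^2$.

Finally, $\dim E\ge k$, so $V$ contains the first $k$ eigenvectors of $\overline A$. This gives $\mu_k\le\beta\overline\lambda_k\le(\beta/\alpha)\lambda$. Multiplying the bounds for $1-\lambda/\mu_k$ and $\mu_k/\lambda$ proves the claim. ∎

### 3.2 The Ritz subspace

Let $q\ge1$, and let $\pi_q$ denote Lagrange interpolation at the Chebyshev points $t_1,\dots,t_q$ of $(0,\Lambda)$. The nodal polynomial $\omega(t)=\prod_j(t-t_j)$ equals $2(\Lambda/4)^qT_q(2t/\Lambda-1)$, where $T_q$ is the Chebyshev polynomial. Hence

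$$|\omega(t)|\le2(\Lambda/4)^q\qquad\text{for }t\in(0,\Lambda). \tag{3.2}$$

Let $I_p$ denote interpolation at the zeros of the Legendre polynomial of degree $p+1$. Set $\Delta_0=I_0$ and $\Delta_p=I_p-I_{p-1}$ for $p\ge1$. For $\eta\in(0,1)^d$ and $\varepsilon>0$, the *sparse collocation operator* is

$$\mathcal I=\sum_{\nu\in J}\Delta_\nu,\qquad \Delta_\nu=\Delta_{\nu_1}\otimes\dots\otimes\Delta_{\nu_d},\qquad J=\{\nu\in\mathbb N_0^d:\eta^\nu>\varepsilon\}.$$

Let $\mathcal G\subset S$ be the finite set of points at which $\mathcal I$ evaluates its argument. From now on, $V$ is the subspace of [BH]:

$$V=E\oplus\operatorname{span}\{Z(s,t_j)y:\ s\in\mathcal G,\ 1\le j\le q,\ y\in E\}.$$

**Remark 3.1.** In [BH], both $q$ and $q+1$ Chebyshev points occur, and $J$ is defined with both $>$ and $\ge$. All variants are covered. Replacing $q$ by $q+1$ only lowers the right-hand side of (1.4). Of $J$, we use only that it is finite and downward closed, and that $\eta^\nu\le\varepsilon$ outside it.

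### 3.3 Interpolation errors

The error in the spectral variable has a closed form. Only the case $P=1$ is needed for Theorem 4.1.

**Lemma 3.2.** Let $\sigma\in S$, $t\in(0,\Lambda)$, $D=D(\sigma)$, and let $P$ be a real polynomial of degree at most $q$. Then

$$P(t)Z(\sigma,t)-\pi_q(PZ)(\sigma,t)=\omega(t)\,P(D)\,\omega(D)^{-1}Z(\sigma,t). \tag{3.3}$$

Moreover,

$$\|Z(\sigma,t)\|_{A(\sigma)}\le\frac g{g-1},\qquad \|(Z-\pi_qZ)(\sigma,t)\|_{A(\sigma)}\le\frac{2g}{g-1}\,\big(4(g-1)\big)^{-q}. \tag{3.4}$$

*Proof.* Fix $\xi\ge g\Lambda$. The function

$$t\mapsto\frac{P(t)-\omega(t)P(\xi)/\omega(\xi)}{\xi-t}$$

is a polynomial of degree less than $q$, because its numerator vanishes at $t=\xi$. It agrees with $P(t)/(\xi-t)$ at the nodes, so it is the interpolant of that function. Substituting $D$ for $\xi$ and multiplying by $B$ gives (3.3).

On $F$, the $A$-norm is the $D$-norm, in which $\varphi(D)$ has norm at most $\sup_{\xi\ge g\Lambda}|\varphi(\xi)|$. Also, $D^{-1}By$ is the $A$-orthogonal projection of $y\in E$ onto $F$, so $\|D^{-1}B\|_A\le1$. The first bound follows from $Z=(D-t)^{-1}D\cdot D^{-1}B$. The second follows from (3.3) with $P=1$, from (3.2), and from $\omega(\xi)\ge((g-1)\Lambda)^q$. ∎

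Next, fix $\chi\in(0,1)$. For a power series $f(\sigma)=\sum_\nu f_\nu\sigma^\nu$ whose coefficients are linear maps, define

$$[f]_G=\sum_\nu\|f_\nu\|_G\,r^\nu,\qquad r_m=3\eta_m^{\chi-1}.$$

**Lemma 3.3.** If $[f]_G<\infty$, then $\|f(\sigma)-\mathcal If(\sigma)\|_G\le\varepsilon^{1-\chi}[f]_G$ for all $\sigma\in S$.

*Proof.* Let $\|\cdot\|_\infty$ be the maximum norm on $[-1,1]$. The nodes of $I_{p-1}$ lie symmetrically in $[-1,1]$. Their nodal polynomial is thus a product of factors $x^2-x_i^2$ and possibly $x$, and has norm at most one. The Lagrange remainder formula gives $\|x^j-I_{p-1}x^j\|_\infty\le\binom jp$ for $p\ge1$. Consequently,

$$\sum_{p\ge0}\|\Delta_px^j\|_\infty\le1+2\sum_{p\ge1}\binom jp=2^{j+1}-1\le3^j. \tag{3.5}$$

We have $\Delta_px^j=0$ for $p>j$, and $\sum_{p\le j}\Delta_px^j=x^j$. Hence

$$\sigma^\nu-\mathcal I\sigma^\nu=\sum_{\gamma\le\nu,\ \gamma\notin J}\Delta_\gamma\sigma^\nu .$$

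If $\nu\in J$, this sum is empty, since $J$ is downward closed. If $\nu\notin J$, then (3.5) bounds its modulus by

$$3^{\nu_1+\dots+\nu_d}=(\eta^\nu)^{1-\chi}r^\nu\le\varepsilon^{1-\chi}r^\nu.$$

The series for $f$ converges absolutely on $S$, so $\mathcal I$ can be applied term by term. Summing over $\nu$ proves the claim. ∎

## 4 Error analysis

We now combine the three lemmas. Afterwards, we give a variant whose assumptions involve the matrices only.

### 4.1 Convergence rate

Let $\mathcal P=\{z\in\mathbb C^d:|z_m|\le1/(3\eta_m)\text{ for all }m\}$.

**Theorem 4.1.** Assume (1.2), (2.3) and $\sum_m\eta_m^\chi\le1/18$. Suppose that, for each $t\in(0,\Lambda)$, the function $\pi_qZ(\cdot,t)$ extends analytically to a neighbourhood of $\mathcal P$, with

$$\|\pi_qZ(z,t)y\|_{\overline A}\le K\|y\|_{\overline A}\qquad\text{for }z\in\mathcal P,\ y\in E.$$

Then, for every $\sigma\in S$ and $k\le N(\sigma)$,

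$$0\le\frac{\mu_k(\sigma)-\lambda_k(\sigma)}{\lambda_k(\sigma)}\le\frac{8\beta^2}{\alpha^2}\left(\frac{g^2}{(g-1)^2}\big(4(g-1)\big)^{-2q}+\frac\beta\alpha K^2\varepsilon^{2(1-\chi)}\right).$$

*Proof.* Fix $\sigma$ and $k$, freeze $\lambda=\lambda_k(\sigma)$, and put $f=\pi_qZ(\cdot,\lambda)$. Cauchy's inequalities give $\|f_\nu\|_{\overline A}\le K\prod_m(3\eta_m)^{\nu_m}$. Therefore

$$[f]_{\overline A}\le K\prod_m(1-9\eta_m^\chi)^{-1}\le K\Big(1-9\sum_m\eta_m^\chi\Big)^{-1}\le2K.$$

The map $Y=\mathcal If(\sigma)$ is a linear combination of the samples $Z(s,t_j)$, so it takes $E$ into $V\cap F$. Write $Z(\sigma,\lambda)-Y=(Z(\sigma,\lambda)-f(\sigma))+(f(\sigma)-Y)$. By (3.4), Lemma 3.3 and (2.1),

$$\|Z(\sigma,\lambda)-Y\|_{A(\sigma)}\le\frac{2g}{g-1}\big(4(g-1)\big)^{-q}+2\sqrt{\beta/\alpha}\,K\varepsilon^{1-\chi}.$$

Lemma 3.1 completes the proof. ∎

To pass to (1.4), note first that (1.3) gives $\chi\theta>4.7$, and so

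$$\sum_m\eta_m^\chi\le2^{-0.7}\sum_{m\ge2}m^{-4}<\frac23\cdot\frac1{12}=\frac1{18}. \tag{4.1}$$

The two assumptions from the introduction are as follows.

**(H1)** $D(\sigma)\succeq\rho\Lambda I$ for all $\sigma\in S$.

**(H2)** For each $t\in(0,\Lambda)$, the function $\pi_qZ(\cdot,t)$ extends analytically to a neighbourhood of $\mathcal P$, with

$$\|\pi_qZ(z,t)y\|_{\overline A}^2\le c_0\,\frac{\rho^3\Lambda}{(\rho-1)^2}\,\|y\|_M^2\qquad\text{for }z\in\mathcal P,\ y\in E.$$

Assumption (H2) asks no more than the proof in [BH] does. That proof needs this bound, with $c_0=c_0(\alpha,\beta)$, on a region $\{z:\operatorname{dist}(z_m,[-1,1])<\tau_m\}$ with $1+2\tau_m\ge1/\eta_m$. Since $\eta_m<1/3$, this region contains $\mathcal P$.

**Corollary 4.1** (amended form of [BH, Theorem 5.1]). Assume (1.2), (1.3), (H1) and (H2). Then (1.4) holds for all $\varepsilon>0$, with

$$C=\frac{8\beta^2}{\alpha^2}\max(1,c_0\beta)\,\frac{|S|}{\lambda_*}.$$

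*Proof.* If $\lambda_*\ge\Lambda$, there are no eigenvalues to approximate. Otherwise $R=\rho^3\Lambda/((\rho-1)^2\lambda_*)\ge1$. By (1.2), $\|y\|_M^2\le\beta\|y\|_{\overline A}^2/\lambda_*$. In view of (4.1), Theorem 4.1 applies with $g=\rho$ and $K^2=c_0\beta R$. Use $\rho^2/(\rho-1)^2\le4\rho^2R$ and integrate over $S$. ∎

**Remark 4.1.** If (H1) fails but $\alpha\rho>1$, Theorem 4.1 still applies with $g=\alpha\rho$. Its proof also works for any parameter set with $\mathcal G\subset S\subset[-1,1]^d$.

### 4.2 A condition on the coefficient matrices

This subsection is not needed for Corollary 4.1. It replaces the analytic assumption by a condition on

$$\kappa_m=\|A_0^{-1/2}A_mA_0^{-1/2}\|_2,$$

the quantities used in [GHL] and [BH, Example 4.1]. Lemma 3.1 accepts any linear combination of the samples, and a rational one improves the rate enough to do without (H1) when $\alpha\ge3/4$.

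**Theorem 4.2.** Assume (1.2), (2.3) with $g\ge3/2$, and $\sum_{m=1}^d\eta_m^{\chi-1}\kappa_m\le1/18$. Then, for every $\sigma\in S$ and $k\le N(\sigma)$,

$$0\le\frac{\mu_k(\sigma)-\lambda_k(\sigma)}{\lambda_k(\sigma)}\le\frac{\beta^2}{\alpha^2}\Big(6\big(8(g-1)\big)^{-q}+19\,\varepsilon^{1-\chi}\Big)^2 .$$

*Proof.* Write $[\cdot]=[\cdot]_{A_0}$; this norm is submultiplicative. Let $B_m,D_m$ be the blocks of $A_m$, and $\Pi$ the $A_0$-orthogonal projection onto $F$. The maps $D_0^{-1}B_m$ and $D_0^{-1}D_m$ are restrictions of $\Pi A_0^{-1}A_m$, so their $A_0$-norms are at most $\kappa_m$, with $\kappa_0=1$. Hence

$$[D_0^{-1}B]\le7/6,\qquad[D_0^{-1}(D-D_0)]\le1/6.$$

For $t\in(0,\Lambda)$ we have $\|(D_0-t)^{-1}D_0\|_{A_0}\le g/(g-1)\le3$. Thus $[(D_0-t)^{-1}(D-D_0)]\le1/2$, and the Neumann series gives

$$(D-t)^{-1}=(I+N_t)(D_0-t)^{-1},\qquad[N_t]\le1,\qquad[Z(\cdot,t)]\le2\cdot3\cdot\tfrac76=7. \tag{4.2}$$

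Freeze $\lambda=\lambda_k(\sigma)$. Set $c=(2g-1)\Lambda$, $P(\xi)=(c-\xi)^q$ and $f=\pi_q(PZ)(\cdot,\lambda)/P(\lambda)$. By (3.3),

$$Z(\cdot,\lambda)-f=\frac{\omega(\lambda)}{P(\lambda)}\,C_1\cdots C_q\,Z(\cdot,\lambda),\qquad C_j=(c-t_j)(D-t_j)^{-1}-I,$$

and (3.2) gives $|\omega(\lambda)/P(\lambda)|\le2(8(g-1))^{-q}$.

For $\xi\ge g\Lambda$ we have $0<(c-t_j)/(\xi-t_j)\le2$. Hence $\|C_j(s)\|_{A(s)}\le1$ for all $s\in S$. By (4.2),

$$C_j=C_j(0)+N_{t_j}(c-t_j)(D_0-t_j)^{-1},$$

so $[C_j]\le1+2=3$. Using (3.4), (4.2) and $8(g-1)\ge4$, we obtain

$$\|Z(\sigma,\lambda)-f(\sigma)\|_{A(\sigma)}\le6\big(8(g-1)\big)^{-q},\qquad[f]\le7\big(1+2(3/4)^q\big)\le17.5 .$$

Finally, $\sum_{m\ge1}\kappa_m\le1/18$ gives $\frac{17}{18}A_0\preceq A(\sigma)\preceq\frac{19}{18}A_0$. By Lemma 3.3,

$$\|f(\sigma)-\mathcal If(\sigma)\|_{A(\sigma)}\le17.5\sqrt{19/17}\;\varepsilon^{1-\chi}\le19\,\varepsilon^{1-\chi}.$$

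Apply Lemma 3.1 with $Y=\mathcal If(\sigma)$. ∎

**Corollary 4.2.** Assume (1.2), (1.3), $\alpha\ge3/4$, and $\kappa_m\le\eta_m$ for $m=1,\dots,d$. Then (1.4) holds for all $q\ge1$ and $\varepsilon>0$, with $C=200(\beta/\alpha)^2|S|/\Lambda$.

*Proof.* Take $g=\alpha\rho>3/2$. Then $8(g-1)\ge6\rho-8\ge4(\rho-1)$, and Theorem 4.2 applies by (4.1). The integrand in (1.4) is therefore at most

$$(\beta/\alpha)^2\big(72\,(4(\rho-1))^{-2q}+722\,\varepsilon^{2(1-\chi)}\big).$$

Since $\rho^3/(\rho-1)^2>2$, the claim follows. ∎

For the usual choice $\overline A=A_0$, the condition on $\alpha$ is automatic, as one can take $\alpha=17/18$.

## 5 Counterexamples

In this section, we show that (H1), (H2) and the scale factor cannot simply be dropped.

For the scale factor, replace $(M,\Lambda)$ by $(sM,\Lambda/s)$ with $s>0$. This leaves $V$, $\alpha$, $\beta$, $e(\sigma,V)$ and the left-hand side of (1.4) unchanged, but divides the right-hand side by $s$. So $C$ cannot depend on $\alpha$ and $\beta$ alone.

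In both examples below, $M=I$, $E=\operatorname{span}(e_1)$, and $\theta,\chi$ are fixed as in (1.3), with $\eta_1=2^{-\theta}$. Only $\lambda_1$ lies in $(0,\Lambda]$, and its eigenvector is $x=e_1-Z(\sigma,\lambda_1)e_1$. With $P_V$ the $A(\sigma)$-orthogonal projection onto $V$,

$$e(\sigma,V)=\frac{\|x-P_Vx\|_M}{\|x\|_M}\le\lambda_1^{-1/2}\,\|Z(\sigma,\lambda_1)e_1\|_{A(\sigma)}.$$

This is less than $1/8$ in both cases. Thus all the stated hypotheses of [BH, Theorem 5.1] hold.

**Example 5.1** (without (H2)). Let $d=2$, $\Lambda=2$, $\rho=3$ and

$$A(\sigma)=\begin{bmatrix}1&\sigma_2/10\\ \sigma_2/10&10\end{bmatrix},\qquad\overline A=A_0.$$

Then (1.2) holds with $\alpha=0.9$ and $\beta=1.1$, and (H1) holds. For small $\varepsilon$, choose $\eta_2=\varepsilon/2$. Every $\nu\in J$ has $\nu_2=0$, so all collocation points lie on the line $\sigma_2=0$, where $Z$ vanishes.

Hence $V=E$ and $\mu_1=1$, whereas $\lambda_1(\sigma)<1$ for $\sigma_2\ne0$. The left-hand side of (1.4) is a fixed positive number. The right-hand side tends to zero as $q\to\infty$ and $\varepsilon\to0$.

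**Example 5.2** (without (H1)). Let $d=1$, $A_1=0$, $\Lambda=1$, $\rho=200$, $\varepsilon<1$, and let $q$ be even. Let $D=\operatorname{diag}(\xi_0,\dots,\xi_q)$ with $\xi_i=3+i/q$, and let $b\in\mathbb R^{q+1}$ have all entries equal to $1/(10\sqrt{q+1})$. Put

$$A_0=\begin{bmatrix}\frac12+b^T(D-\frac12)^{-1}b&b^T\\ b&D\end{bmatrix},\qquad\overline A=\operatorname{diag}(1,250I).$$

Then $\lambda_1=1/2$, $\lambda_2\ge3$, and (1.2) holds with $\alpha=1/100$ and $\beta=1$. In particular, $\alpha\rho=2$. Since $Z$ does not depend on $\sigma$, (3.4) gives (H2) with $c_0$ independent of $q$.

A vector in $V$ with first entry one has the form $v=x+u$, where $u\in F$ and, for some numbers $w_j$,

$$u_i=b_i\Big(\frac1{\xi_i-\frac12}-\sum_j\frac{w_j}{\xi_i-t_j}\Big)=\frac{b_i\,p(\xi_i)}{(\xi_i-\frac12)\,\omega(\xi_i)}.$$

Here $p$ is a polynomial of degree at most $q$ with $|p(\frac12)|=|\omega(\frac12)|=2\cdot4^{-q}$. Lagrange's formula at $\xi_0,\dots,\xi_q$ gives

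$$|p(\tfrac12)|\le\sum_{i=0}^q\frac{(4q)^q}{i!\,(q-i)!}\,|p(\xi_i)|\le(8\mathrm e)^q\max_i|p(\xi_i)|.$$

The denominator of $u_i$ is at most $4^{q+1}$, and $b_i\ge2^{-q/2}/10$. As $128\sqrt2\,\mathrm e<500$, it follows that $\|u\|_2\ge500^{-q}/20$.

By (3.1), the Rayleigh quotient of $v$ exceeds $1/2$ by

$$\frac{u^T(D-\frac12)u}{\|x+u\|_2^2}\ge\frac{\|u\|_2^2}{2+\|u\|_2^2}\ge\frac{500^{-2q}}{1200}.$$

Vectors with first entry zero have Rayleigh quotient at least $3$. Hence $\mu_1-\lambda_1\ge500^{-2q}/1200$. As $\varepsilon\to0$, the right-hand side of (1.4) tends to a fixed multiple of $796^{-2q}$. So (1.4) fails for large even $q$.

## 6 Conclusion

Under (H1) and (H2), and with a rescaled constant, the error estimate of [BH] follows from three elementary lemmas. The bound is uniform in the parameter, and the condition $e(\sigma,V)<1/2$ is unnecessary. If the weights satisfy (1.3) and $\kappa_m\le\eta_m$, then (H1) and (H2) can be omitted for $\alpha\ge3/4$. Example 5.2 shows that this fails for $\alpha=1/100$. We have not determined the exact threshold in $\alpha$.
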